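# Differentially Private AUC Maximization When the Two Classes Are Held Apart

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private algorithms for maximizing the area under the ROC curve (AUC) compare positive with negative examples, and usually assume that one curator holds both. We ask what remains possible when each class has its own curator and their whole conversation must be differentially private. For Euclidean data, two curators attain the rate of central objective perturbation up to a logarithmic factor. Our main result settles, for every norm, whether two curators can rank large-margin data of known diameter from a number of records independent of the dimension. They can if and only if the norm embeds linearly into $L_r$ for some $1<r\le2$. The proof extracts the embedding from an arbitrary interactive protocol. For data in $\ell_q^d$ with $2<q<\infty$, it shows that $\widetilde\Theta(d^{1/2-1/q}/\epsilon)$ records are needed, of which only $O(\log d/\epsilon)$ must come from the minority class. Among Schatten norms, only the Frobenius norm admits dimension-free protocols.

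*Keywords:* Differential privacy, AUC maximization, Two-party protocols, Embeddings of normed spaces

## 1. Introduction

In imbalanced classification, the two classes often come from different places. A clinic holds the patients with a rare disease, while a biobank holds the healthy controls. A regulator holds confirmed frauds, while a bank holds ordinary transactions. A scoring rule for such data is commonly judged by its AUC, the probability that a positive example outranks a negative one.

Wang, Yang, Lei, Ying and Zhang [1] gave differentially private (DP) algorithms for AUC maximization by perturbing a pairwise empirical risk. Their objective depends on the data only through the differences $x-x'$ between positive and negative records. As a result, their algorithms need the *diameter* of the input space but not its location.

However, when the classes are held apart, nobody can form even one of these differences. This raises a question: **can two curators, holding one class each and told only the diameter of the data, still maximize AUC privately?** The answer depends on the norm in which the diameter is measured. Our contributions are as follows.

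- For the Euclidean problem of [1], we give a two-curator protocol with the same privacy cost up to a logarithmic factor (Theorem 2).
- For an arbitrary norm, we show that any private protocol reaching AUC $0.6$ on well-separated classes yields a linear embedding into $L_r$, with distortion controlled by its sample size (Theorem 4). Interaction and communication are unrestricted, and the output may be any scoring function.
- We prove a converse, and so characterize the norms that admit dimension-free protocols (Theorem 5). For $\ell_q^d$, the upper and lower bounds agree up to logarithms (Section 6).

**Related Work.** Private pairwise learning with one curator is studied in [1, 2, 3, 4], and locally private U-statistics in [5]. Dimension-free margin bounds for one curator appear in [6]. McGregor et al. [7] separated two-party from central DP and related it to communication complexity; see also [8, 9]. Recent work gives lower bounds for pure two-party testing of thresholds and halfspaces [10], for vertically partitioned regression [11], and for selection through private aggregation [12]. These concern particular tasks and geometries, and we know of no published characterization over all norms.

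The closest result in spirit is due to Andoni, Krauthgamer and Razenshteyn [13], who showed that sketchable norms embed into $L_r$ for $r<1$. We follow their general route from protocols through Hilbert space to linear embeddings. Section 5.2 explains why privacy needs a different argument. We also use the cut-and-paste identity of [14], the Fourier averaging of [15], and stable variables in the manner of the factorization theorems of Maurey and Kwapień [16, 17]. The idea that privacy stabilizes the output law under resampling is familiar from [18]. Our protocols combine random Fourier features [19], stable projections [20], max-stable hashing [21] and gradient boosting [22].

**Organization of the Paper.** Section 2 defines the model. Section 3 presents two protocols and their privacy guarantees, and Section 4 gives their utility. Section 5 contains the lower bound and the characterization. Section 6 gives examples and Section 7 concludes. Standard tools and the remaining proofs are in the Appendix.

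| Symbol | Meaning |
|---|---|
| $E=(\mathbb R^d,\Vert\cdot\Vert)$ | data space |
| $\mu_\pm$, $n_\pm$, $n$ | class laws, class sizes, $n_++n_-$ |
| $p_{\mu,\nu}$ | transcript density when $\mu_+=\mu$, $\mu_-=\nu$ |
| $c_r(E)$ | distortion of $E$ in $L_r$ |
| $T_r(E)$ | stable type $r$ constant of $E$ |
| $c, C$ | positive absolute constants |

Table 1: Main notation.

## 2. Problem Formulation and Notations

One curator holds $S_+\sim\mu_+^{n_+}$, and the other holds an independent sample $S_-\sim\mu_-^{n_-}$. The sizes $1\le n_+\le n_-$ are public. Both laws are supported in an unknown set of known diameter $D$.

A *protocol* is a finite exchange of randomized messages, defined on all inputs and possibly using public coins. The transcript $\tau$ consists of the public coins and the messages, and it determines a scorer $f_\tau:\mathbb R^d\to\mathbb R$. We write
$$\mathrm{AUC}(f)=\Pr_{x\sim\mu_+,\,x'\sim\mu_-}\big(f(x)>f(x')\big).$$
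All results also hold if ties count one half.

Messages are discrete or, more generally, have jointly measurable densities with respect to fixed $\sigma$-finite measures. Each message depends only on its sender's data and on the past. The transcript density therefore factors as
$$p(\tau\mid S_+,S_-)=a(\tau,S_+)\,b(\tau,S_-).\tag{1}$$

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if
$$\Pr(\tau\in A\mid S)\le e^\epsilon\Pr(\tau\in A\mid S')+\delta$$
for every event $A$, whenever $S'$ arises from $S=(S_+,S_-)$ by replacing one record within its class, and both datasets lie in a common set of diameter $D$.

We take $0<\epsilon\le1$ throughout. Except in Algorithm 1 and its analysis, we normalize $D=1$.

**Definition 2.** A pair $(\mu_+,\mu_-)$ is *$\gamma$-separated* if the union of the supports has diameter at most $1$, and some $w$ of dual norm at most $1$ satisfies $\langle w,x-x'\rangle\ge\gamma$ for all $x\in\operatorname{supp}\mu_+$ and $x'\in\operatorname{supp}\mu_-$.

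Let $1<r\le2$. The *distortion* $c_r(E)$ is the infimum of all $K$ for which some linear map $U$ into an $L_r$ space satisfies $\|x\|\le\|Ux\|_r\le K\|x\|$. Let $\theta,\theta_1,\theta_2,\dots$ be independent $r$-stable variables, so that $\mathbb Ee^{it\theta}=e^{-|t|^r}$. The *stable type constant* $T_r(E)$ is the least $T$ such that every finite family in $E$ satisfies
$$\mathbb E\Big\|\sum_i\theta_ix_i\Big\|\le T\Big(\sum_i\|x_i\|^r\Big)^{1/r}.$$

## 3. Privacy-Preserving Protocols for AUC Maximization

Let $0<\delta<1$ and $\rho=\epsilon^2/(8\log(2/\delta))$.

**Split Gradients.** Suppose the norm is Euclidean. As in [1], let $\ell$ be convex, $L$-Lipschitz and $\beta$-smooth. Let $\mathcal R(w)=\mathbb E\,\ell(\langle w,x-x'\rangle)$, and let $\mathcal R_S$ be its empirical version over all positive–negative pairs.

Fix a radius $W$. Extend $\ell'$ from $[-DW,DW]$ by reflection to a $4DW$-periodic function, and expand it as $\sum_{m\in\mathbb Z}a_me^{i\omega_mt}$, where $\omega_m=\pi m/(2DW)$. Put $A=\sum_m|a_m|$. At $t=\langle w,x-x'\rangle$, each term factors into a function of $x$ times a function of $x'$.

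**Algorithm 1** (`Split-Grad-AUC`)

1. Set $J=\lfloor n_+^2\rho/d\rfloor$ and $w_1=0$. If $JA=0$, return $0$.
2. The negative curator publishes $x_0=\operatorname{mean}(S_-)+\mathcal N\big(0,\frac{D^2}{n_-^2\rho}I\big)$. For each record $x$, let $\bar x$ be the projection of $x-x_0$ onto the centered ball of radius $2D$.
3. For $j=1,\dots,J$:
   - Draw a public $m$ with probability $|a_m|/A$.
   - Curator $\pm$ averages $e^{\pm i\omega_m\langle w_j,\bar x\rangle}\big(1,\bar x/(2D)\big)$ over $S_\pm$. It adds independent $\mathcal N\big(0,\frac{8J}{n_+^2\rho}\big)$ noise to each real coordinate and publishes the result $(z_\pm,u_\pm)\in\mathbb C\times\mathbb C^d$.
   - Set $G_j=2DA\operatorname{Re}\big[\frac{a_m}{|a_m|}(u_+z_--z_+u_-)\big]$.
   - Let $w_{j+1}$ be the projection of $w_j-\frac{W}{68DA\sqrt J}G_j$ onto $\{\|w\|\le W\}$.
4. Return $w_{\rm priv}=\frac1J\sum_{j\le J}w_j$.

**Split Boosting.** For general norms we use bounded periodic features, which require no knowledge of location. The protocol takes as input a number of rounds $J$ and a law $\Xi$ on $k$-tuples of vectors in $\mathbb R^d$.

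**Algorithm 2** (`Split-Boost-AUC`)

1. Each curator forms $J$ disjoint batches of size $b_\pm=\lfloor n_\pm/J\rfloor$. Set $f_1=0$.
2. For $j=1,\dots,J$:
   - Draw public $(\xi_1,\dots,\xi_k)\sim\Xi$. Let $\mathcal G$ consist of the $2k+1$ functions $1,\cos\langle\xi_l,\cdot\rangle,\sin\langle\xi_l,\cdot\rangle$ and their negatives.
   - For each of the $2k+1$ functions $g$, the negative curator publishes the $j$th batch mean of $g/(1+e^{-f_j})$ plus independent $\mathcal N\big(0,\frac{2(k+1)}{b_-^2\rho}\big)$ noise. The value for $-g$ is obtained by a change of sign.
   - The positive curator lets $\hat e(g)$ be its $j$th batch mean of $g/(1+e^{f_j})$ minus the published value. It announces $g_j\in\mathcal G$, drawn with probability proportional to $\exp(\epsilon b_+\hat e(g)/4)$.
   - Set $f_{j+1}=f_j+g_j/\sqrt J$.
3. Return $f_j$ for a uniformly random $j\le J$.

**Theorem 1.** *Algorithms 1 and 2 are $(\epsilon,\delta)$-private.*

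*Proof.* We apply Lemma 4. In Algorithm 1, the first message has sensitivity $D/n_-$ and costs $\rho/2$. Each later message has sensitivity at most $2\sqrt2/n_+$ and costs its sender at most $\rho/(2J)$. Each curator thus spends at most $\rho$.

In Algorithm 2, each record is used in one message only. The negative curator's message has sensitivity at most $2\sqrt{k+1}/b_-$ and costs $\rho$. The positive curator's message is an exponential mechanism with score sensitivity $2/b_+$. ∎

## 4. Generalization Performance

### 4.1. Utility Analysis for Split Gradients

**Theorem 2.** *The output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(w_{\rm priv})-\min_{\|w\|\le W}\mathcal R(w)\le CLDW\left(\frac1{\sqrt{n_+}}+\log\Big(2+\frac{\beta DW}L\Big)\frac{\sqrt{d\log(2/\delta)}}{n_+\epsilon}\right).$$

The proof is in Appendix B.1.

**Remark 1.** Take $W=\|w^*\|$, where $w^*$ minimizes $\mathcal R$. Apart from the logarithm involving $\beta$, the second term is the privacy term of [1, Theorem 5(b)]. The first term is at most the sampling term there, which has order $\sqrt n/n_+$. Our bound holds in expectation, whereas theirs holds with high probability over the sample.

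### 4.2. Utility Analysis for Split Boosting

**Definition 3.** The law $\Xi$ is a *$(k,h)$-detector at margin $\gamma$* if the following holds. Whenever $\nu_+,\nu_-$ are supported in a common set of diameter $1$ and their means are at distance at least $\gamma$,
$$\Pr_{\Xi}\Big(\max_{l\le k}\big|\mathbb E_{\nu_+}e^{i\langle\xi_l,x\rangle}-\mathbb E_{\nu_-}e^{i\langle\xi_l,x\rangle}\big|\ge h\Big)\ge\frac1{10}.$$

**Lemma 1.** *Let $0<\gamma\le1$.*

*(a) If $c_r(E)<K$ for some $1<r\le2$, there is a $(1,h)$-detector with $h>0$ depending only on $r,K,\gamma$.*

*(b) If $E=\ell_q^d$ with $2<q<\infty$, there is a $(\lceil d^{1-2/q}\rceil,h)$-detector with $h>0$ depending only on $q,\gamma$.*

**Theorem 3.** *Let $\Xi$ be a $(k,h)$-detector at margin $\gamma$, and let $h,\alpha\in(0,1]$. For a suitable $J=O((h\alpha)^{-2})$, Algorithm 2 has expected AUC at least $1-\alpha$ on every $\gamma$-separated pair, provided that*
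$$n_+\ge\frac{C\log(2k)}{\epsilon(h\alpha)^4},\qquad n_-\ge\frac{C\sqrt{k\log(2k)\log(2/\delta)}}{\epsilon(h\alpha)^4}.$$
*A single curator achieves the same guarantee under $\epsilon$-DP using only the first condition.*

The proofs are in Appendices B.2 and B.3.

## 5. Which Norms Admit Dimension-Free Protocols

### 5.1. From Protocols to Embeddings

For densities $p,p'$, write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Then $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$. Let $\mathcal A(\mu,\nu)$ be the protocol's expected AUC when $\mu_+=\mu$ and $\mu_-=\nu$.

The first lemma turns accuracy into a statement about runs in which both curators sample from the *same* law. It is the only place where the lower bound uses that there are two curators.

**Lemma 2.** $\mathcal A(\mu,\nu)+\mathcal A(\nu,\mu)\le1+H(p_{\mu,\mu},p_{\nu,\nu})$.

*Proof.* For a fixed scorer, the AUC values under the two orders sum to at most $1$. So the left side is at most $1+\mathrm{TV}(p_{\mu,\nu},p_{\nu,\mu})$. Integrating (1) over the samples gives $p_{\mu,\nu}=a_\mu b_\nu$, and hence $p_{\mu,\nu}p_{\nu,\mu}=p_{\mu,\mu}p_{\nu,\nu}$. It follows that $H(p_{\mu,\nu},p_{\nu,\mu})=H(p_{\mu,\mu},p_{\nu,\nu})$. ∎

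The second lemma says that a private protocol cannot follow many independent displacements at once. Call a list $v_1,\dots,v_k\in E$ *$\zeta$-tame* if, for all independent bits $b_j\in\{0,1\}$ with arbitrary biases, $\sum_jb_jv_j$ lies within distance $1/8$ of its mean with probability at least $1-\zeta$.

**Lemma 3.** *Fix an $(\epsilon,\delta)$-private protocol, a point $y$, a $\zeta$-tame list $v_1,\dots,v_k$, and $B\ge1$. For $t\in\mathbb R^k$, let $\mu_t$ be the law of*
$$y+\sum_j\mathbb I_{[t_j+g_j>0]}\,v_j,\qquad g\sim\mathcal N(0,I_k),$$
*and put $F(t)=\sqrt{p_{\mu_t,\mu_t}}$. Draw $t\sim\mathcal N(0,B^2I_k)$, and obtain $t^{(j)}$ by resampling coordinate $j$. Then*
$$\frac1k\sum_j\mathbb E\|F(t)-F(t^{(j)})\|_2^2\le C\Big(\frac{n^2(\epsilon^2+\delta)B^2}k+n\delta+B^2(n+k)^3\zeta\Big).\tag{2}$$

The proof is in Appendix B.4.

**Theorem 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1/n\le\epsilon\le1$ and $\delta\le\min\{\epsilon^2,c_0/n\}$. Suppose an $(\epsilon,\delta)$-private protocol on $n$ records has expected AUC at least $0.6$ on every $\frac12$-separated pair in $E$. Then, for every $1<r\le2$,*
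$$c_r(E)\le C\,T_r(E)\,(n\epsilon)^{2/r}(\log n)^{1/r+1/2}.$$

*Proof.* Set
$$\eta=10^{-6},\qquad B=\sqrt{2\log(n/\eta)},\qquad k=\lceil C_1n^2\epsilon^2B^2\rceil,\qquad\zeta=n^{-C_1}.$$
Choose the absolute constant $C_1$ large and $c_0$ small. Then $n\zeta\le\eta$, and the right side of (2) is at most $\eta$. With $C_0$ from Lemma 6, put
$$s=\frac{\eta}{8C_0\,T_r(E)\,k^{1/r}\sqrt{\log(1/\zeta)}}.$$
It suffices to prove $c_r(E)\le C/s$.

Let $u_1,\dots,u_M$ be a $\frac12$-net of the unit sphere, and fix a probability vector $\pi$ with positive entries. Let $v_1,\dots,v_k$ be independent copies of $s\sum_i\pi_i^{1/r}\theta_iu_i$. For independent random signs $\sigma_j$, stability shows that $\sum_j\sigma_jv_j$ has the law of $k^{1/r}v_1$. Its expected norm is therefore at most $sk^{1/r}T_r(E)$. By Markov's inequality and Lemma 6, the list is $\zeta$-tame with probability at least $1-\eta$.

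Independently draw $t\sim\mathcal N(0,B^2I_k)$, and write $\omega=(v_j,t_j)_{j\ge2}$. Let $\nu_{y,\omega}$ be the law of $y+\sum_{j\ge2}\mathbb I_{[t_j+g_j>0]}v_j$ given $\omega$. Define
$$\Psi(y)(\omega,\tau)=\sqrt{p_{\nu_{y,\omega},\nu_{y,\omega}}(\tau)}.$$
Thus $\Psi$ maps $E$ to the unit sphere of a Hilbert space, namely $L_2$ over $(\omega,\tau)$.

**Step 1: Privacy bounds short moves.** We claim that for every $y$,
$$\mathbb E_{v_1}\|\Psi(y+v_1)-\Psi(y)\|_2^2\le400\eta.\tag{3}$$
The pairs $(v_j,t_j)$ are exchangeable, and lists that are not tame contribute at most $2\eta$. So Lemma 3 gives $\mathbb E\|F(t)-F(t^{(1)})\|_2^2\le3\eta$.

The event $\{t_1\le-B,\ t^{(1)}_1\ge B\}$ has probability at least $1/40$ and is independent of $(v_1,\omega)$. On this event, the first bit equals $0$ under $t$ and $1$ under $t^{(1)}$, except with probability at most $\eta/n$ per record. Hence $F(t)$ and $F(t^{(1)})$ are within squared distance $2\eta$ of $\Psi(y)(\omega,\cdot)$ and $\Psi(y+v_1)(\omega,\cdot)$, respectively. Conditioning on the event bounds the left side of (3) by $3(120\eta+4\eta)\le400\eta$.

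**Step 2: Accuracy separates long moves.** We claim that for every $y$ and every $\Delta$ with $\|\Delta\|=3/4$,
$$\|\Psi(y+\Delta)-\Psi(y)\|_2^2\ge0.03.\tag{4}$$
With probability at least $1-\eta$ over $\omega$, the law $\nu_{y,\omega}$ gives mass at least $1-\zeta$ to a ball of radius $1/8$. Condition it on that ball. The conditioned law and its translate by $\Delta$ are $\frac12$-separated in both orders, as a norming functional of $\pm\Delta$ shows.

By Lemma 2, the two same-law transcript densities are at Hellinger distance at least $0.2$. Removing the conditioning moves each by at most $\sqrt{2n\zeta}$. The left side of (4) is thus at least $(1-\eta)(0.2-2\sqrt{2\eta})^2\ge0.03$.

**Step 3: A random linear functional.** Let $\chi$ be the $L_2$-normalized indicator of a large cube in $\mathbb R^d$. Let $\xi$ have density $\|\widehat{\chi\Psi}(\xi)\|_2^2$, where the unitary Fourier transform acts on $y$. By Plancherel's theorem, for every $x$,
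$$2\,\mathbb E_\xi(1-\cos\langle\xi,x\rangle)=\int\|(\chi\Psi)(y+x)-(\chi\Psi)(y)\|_2^2\,dy.$$
The square root of the right side differs from
$$\Big(\int\chi(y)^2\,\|\Psi(y+x)-\Psi(y)\|_2^2\,dy\Big)^{1/2}$$
by at most $\|\chi(\cdot+x)-\chi\|_2$. This error is at most $\sqrt2$, and it tends to zero uniformly on bounded sets as the cube grows. By (3), (4) and dominated convergence, a large enough cube gives
$$\mathbb E_{\xi,v_1}(1-\cos\langle\xi,v_1\rangle)\le250\eta,\qquad\inf_{\|\Delta\|=3/4}\mathbb E_\xi(1-\cos\langle\xi,\Delta\rangle)\ge0.01.\tag{5}$$

Put $Q(\xi)=\sum_i\pi_i|\langle\xi,u_i\rangle|^r$. Then $\mathbb E_{v_1}\cos\langle\xi,v_1\rangle=\exp(-s^rQ(\xi))$, so the first bound in (5) gives $\Pr(Q(\xi)>s^{-r})\le400\eta$. Define
$$\varphi(x)=\mathbb E_\xi\big[|\langle\xi,x\rangle|^r\,\mathbb I_{[Q(\xi)\le s^{-r}]}\big].$$
This is finite because the $u_i$ span $E$ and all $\pi_i>0$. Since $1-\cos a\le|a|^r$, the second bound in (5) gives $\varphi(\Delta)\ge0.01-800\eta$ when $\|\Delta\|=3/4$. Consequently,
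$$\varphi(x)\ge0.009\,\|x\|^r\ \text{ for all }x,\qquad\sum_i\pi_i\varphi(u_i)\le s^{-r}.\tag{6}$$

**Step 4: Removing the weights.** Let $\mathcal C$ be the set of finite functions of the form $\int|\langle\xi,\cdot\rangle|^r\,dm(\xi)$, with $m$ a positive measure, that satisfy the first inequality in (6). This set is convex and nonempty.

Suppose no $\varphi\in\mathcal C$ has $\max_i\varphi(u_i)<3s^{-r}$. Separating $\{(\varphi(u_i))_i:\varphi\in\mathcal C\}$ from $(-\infty,3s^{-r})^M$ yields a probability vector $\pi'$ with $\sum_i\pi_i'\varphi(u_i)\ge3s^{-r}$ for all $\varphi\in\mathcal C$. This contradicts (6) for $\pi_i=(\pi_i'+1/M)/2$.

Hence some $\varphi\in\mathcal C$ is below $3s^{-r}$ on the net. The function $\varphi^{1/r}$ is a norm, so its maximum on the unit sphere is at most twice its maximum on the net. The map $x\mapsto\langle\cdot,x\rangle\in L_r(m)$ therefore has distortion at most $C/s$. ∎

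We can now state the characterization. The protocols in it may depend on the subspace, but their sample sizes may not.

**Theorem 5.** *For a real Banach space $\mathbb B$, the following are equivalent.*

*(i) For all $\gamma,\alpha\in(0,1)$ there is $N$ with the following property. For all $\epsilon,\delta$, all $n_+\ge N/\epsilon$ and all $n_-\ge N\sqrt{\log(2/\delta)}/\epsilon$, every finite-dimensional $E\subseteq\mathbb B$ has an $(\epsilon,\delta)$-private protocol with expected AUC at least $1-\alpha$ on $\gamma$-separated pairs.*

*(ii) For some $n$, every finite-dimensional $E\subseteq\mathbb B$ has a $(1,c_0/n)$-private protocol on $n$ records with expected AUC at least $0.6$ on $\frac12$-separated pairs.*

*(iii) For some $r\in(1,2]$, the distortions $c_r(E)$ are bounded over all finite-dimensional $E\subseteq\mathbb B$.*

*Proof.* Lemma 1(a) and Theorem 3 show that (iii) implies (i). Taking $n$ large shows that (i) implies (ii).

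Assume (ii), and let $m>10n$. Suppose there were unit vectors $x_1,\dots,x_{2m}$ with $\|\sum_ja_jx_j\|\ge\frac12\sum_j|a_j|$ for all scalars $a_j$. Split the points $x_j/2$ uniformly at random into two halves, and let $\mu_\pm$ be uniform on the halves. The functional taking the corresponding values $\pm\frac12$ on the $x_j$ has norm at most $1$ on their span. So the pair is $\frac12$-separated.

With probability at least $1-n/m$, neither point of a fresh test pair occurs in the data. Given this event and the data, the two test points are exchangeable. The expected AUC is then at most $\frac12+n/m<0.6$, a contradiction.

So no such vectors exist. By Lemma 7, $T_r(\mathbb B)<\infty$ for some $r>1$. Theorem 4 now gives (iii). ∎

### 5.2. Discussion

Theorem 4 does not follow directly from the sketching theorem of [13]. A private protocol may communicate without limit, and for $\delta>0$ it may publish a frequently repeated record exactly. It also makes no promise about classes that are close together. In particular, the transcript law at a point mass need not vary continuously with the point.

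Step 1 supplies the missing continuity. It hides a displacement $v_1$ among $k-1$ independent displacements of the same kind, each of which may be absent, present, or present in only some records. The background $\omega$ does not involve $v_1$. This is why the resulting functional $\xi$ is small on a *fresh* displacement, as Step 3 requires.

The lower bound concerns information-theoretic privacy. Under computational privacy, secure computation can simulate an efficient single curator [9]. The proof also uses the unknown location of the data, since Step 3 averages over translations. We make no claim about data confined to a publicly known unit ball.

## 6. Examples

In the quantitative statements below, the margin is $1/2$, the target AUC is $0.6$, and $\epsilon,\delta$ are as in Theorem 4. For large $n$, this includes the choice $\delta=1/n^2$ used in [1].

**Spaces of type 2.** If $T_2(\mathbb B)<\infty$, Theorem 4 applies with $r=2$. Such a space admits dimension-free protocols exactly when its finite-dimensional subspaces are uniformly Euclidean. Within this class, the geometry of [1] is the only one, up to equivalence, that admits them.

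**The spaces $\ell_q$.** For $1<q\le2$, Theorem 5 gives dimension-free protocols. For $2<q<\infty$, the classical estimates $c_2(\ell_q^d)=d^{1/2-1/q}$ and $T_2(\ell_q)\le C\sqrt q$ give
$$n\log n\ge\frac{c\,d^{1/2-1/q}}{\epsilon\sqrt q}.$$
Conversely, by Lemma 1(b) and Theorem 3, it suffices to have
$$n_+=O_q\Big(\frac{\log(2d)}\epsilon\Big),\qquad n_-=O_q\Big(\frac{d^{1/2-1/q}\sqrt{\log(2d)\log(2/\delta)}}\epsilon\Big).$$
So Theorem 4 is sharp here up to logarithms, and the majority class can bear the whole polynomial cost. A single curator needs only $O_q(\log(2d)/\epsilon)$ records of each class.

**Schatten norms.** Let $E$ be the $m\times m$ matrices with the Schatten $q$-norm. Let $g,g'$ be independent standard Gaussian vectors, and let $G$ be a standard Gaussian matrix.

For every matrix $\xi$, both $\mathbb E|\langle\xi,gg'^{\,T}\rangle|^r$ and $\mathbb E|\langle\xi,G\rangle|^r$ are comparable to $\|\xi\|_F^r$. Hence any linear map into $L_r$ gives $gg'^{\,T}$ and $G$ comparable $r$th moments. Their Schatten norms, however, have orders $m$ and $m^{1/2+1/q}$. Therefore
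$$c_r(E)\ge c\,m^{|1/q-1/2|}\qquad(1<r\le2).$$
By Theorem 5, only $q=2$ admits dimension-free protocols.

For $1<q<\infty$, the Schatten class has type $\min\{q,2\}$ [23]. Theorem 4 and Lemma 7 then give, up to logarithmic factors in $n$,
$$n\epsilon\ge c_{q,r}\,m^{(r/2)|1/q-1/2|},$$
with $r=2$ if $q>2$, and any $r\in(1,q)$ if $q<2$. For example, two curators can handle vectors in $\ell_{3/2}$ at no cost in dimension. For matrices whose singular values are measured in $\ell_{3/2}$, they need polynomially many records.

## 7. Conclusion

We studied private AUC maximization when each class has its own curator. In Euclidean space, the rate of central objective perturbation remains attainable up to a logarithm. In general, dimension-free ranking is possible exactly for the norms that embed into $L_r$ for some $1<r\le2$. The sharp sample complexity for Schatten norms, and the corresponding characterization when the location of the data is public, remain open.

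## Appendix

### A. Some Technical Lemmas

**Lemma 4** ([24, 25]). *(a) Say that releasing a vector of Euclidean sensitivity $\Delta$ with noise $\mathcal N(0,vI)$ costs $\Delta^2/(2v)$. Adaptive releases of total cost at most $\rho$ are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. For our choice of $\rho$, they are $(\epsilon,\delta)$-DP.*

*(b) Choose among $K$ scores of sensitivity $\Delta$ with probabilities proportional to $\exp(\epsilon\cdot\mathrm{score}/(2\Delta))$. This choice is $\epsilon$-DP, and its expected shortfall from the best score is at most $2\Delta\log K/\epsilon$.*

**Lemma 5** (Efron–Stein [26], applied coordinatewise). *Let $Y$ have independent entries, let $Y'$ be an independent copy, and let $Y^{(i)}$ resample entry $i$. Every square-integrable Hilbert-valued $G$ satisfies*
$$\mathbb E\|G(Y)-G(Y')\|^2\le\sum_i\mathbb E\|G(Y)-G(Y^{(i)})\|^2.$$

**Lemma 6.** *There is an absolute constant $C_0$ such that, for $\zeta\le1/e$, a list is $\zeta$-tame whenever*
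$$C_0\sqrt{\log(1/\zeta)}\;\mathbb E_\sigma\Big\|\sum_j\sigma_jv_j\Big\|\le\frac18.$$

*Proof.* Let $u\ge1$. By symmetrization and the contraction principle, the $L_u$ norm of $\|\sum_j(b_j-\mathbb Eb_j)v_j\|$ is at most that of $\|\sum_j\sigma_jv_j\|$. The Kahane–Khintchine inequality [27, Chapter 4] bounds the latter by $C\sqrt u\,\mathbb E\|\sum_j\sigma_jv_j\|$. Apply Markov's inequality with $u=\log(1/\zeta)$. ∎

**Lemma 7** (Pisier, Maurey–Pisier; see [27, Chapter 9]). *A Banach space $\mathbb B$ has Rademacher type $p$ for some $p>1$, unless for every $m$ it contains unit vectors $x_1,\dots,x_m$ with $\|\sum_ja_jx_j\|\ge\frac12\sum_j|a_j|$ for all scalars $a_j$. If $\mathbb B$ has type $p$, then $T_r(\mathbb B)<\infty$ for $1<r<p$. If it has type $2$, then also $T_2(\mathbb B)<\infty$.*

### B. Proofs

#### B.1. Proof of Theorem 2

If $JA=0$ the claim is immediate, so assume otherwise. The periodic extension of $\ell'$ is bounded by $L$, is $\beta$-Lipschitz, and has variation at most $4L$ per period. Hence
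$$|a_0|\le L,\qquad |a_m|\le L/|m|\ \ (m\ne0),\qquad\sum_m\omega_m^2|a_m|^2\le\beta^2.$$
Split the sum defining $A$ at $|m|=\lceil(2+\beta DW/L)^2\rceil$, and apply Cauchy–Schwarz to the tail. This gives $A\le CL\log(2+\beta DW/L)$.

The noise in $x_0$ is independent of the data. Its norm exceeds $D$ with probability at most $d/(n_-^2\rho)\le1/J$, and this event contributes at most $2LDW/J$ to the excess risk.

Otherwise $\bar x=x-x_0$ for every record. The two curators add independent centered noise, so the conditional mean of $G_j$ given the data and the past is
$$\frac1{n_+n_-}\sum_{x\in S_+,\,x'\in S_-}\ \sum_ma_me^{i\omega_m\langle w_j,x-x'\rangle}(x-x')=\nabla\mathcal R_S(w_j).$$
Each published vector has second moment at most $2+2(d+1)\cdot8/d\le34$. By Cauchy–Schwarz and independence, $\mathbb E\|G_j\|^2\le(68DA)^2$. The standard bound for projected stochastic gradient descent then gives expected empirical excess risk at most $68DAW/\sqrt J$.

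Finally, $\mathcal R_S$ is the average, over all injections of $S_+$ into $S_-$, of empirical risks on $n_+$ independent pairs. Jensen's inequality, symmetrization and contraction give
$$\mathbb E\sup_{\|w\|\le W}\big(\mathcal R(w)-\mathcal R_S(w)\big)\le\frac{2LDW}{\sqrt{n_+}}.$$
Add the three bounds, using $\mathbb E\mathcal R_S(w)=\mathcal R(w)$ at the comparator and $J\ge n_+^2\rho/(2d)$. ∎

#### B.2. Proof of Lemma 1

Let $\Delta$ be the difference of the means. Fix $x_0$ in one of the supports, so that $z=x-x_0$ has norm at most $1$. Suppose that for some $u\in(1,2]$, a vector $\xi$ satisfies
$$|\langle\xi,\Delta\rangle|\ge a,\qquad(\mathbb E_{\nu_+}+\mathbb E_{\nu_-})|\langle\xi,z\rangle|^u\le V.\tag{7}$$
Since $|e^{it}-1-it|\le2|t|^u$, the two characteristic functions differ at $\lambda\xi$ by at least $\lambda a-2\lambda^uV$. For $\lambda=(a/(4V))^{1/(u-1)}$, this equals $\lambda a/2$. It therefore suffices to produce tuples in which, with probability at least $1/10$, some member satisfies (7) for fixed $a,V,u$.

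(a) Let $U$ satisfy $\|x\|\le\|Ux\|_r\le K\|x\|$. Let $\xi$ be the stable vector with characteristic function $\exp(-\|Ux\|_r^r)$, so that $\langle\xi,x\rangle$ has the law of $\|Ux\|_r\theta$. Take
$$u=\frac{1+r}2,\qquad a=\gamma\operatorname{median}|\theta|,\qquad V=8K^u\,\mathbb E|\theta|^u.$$
The first condition in (7) holds with probability at least $1/2$. By Markov's inequality, the second fails with probability at most $1/4$.

(b) Let $k=\lceil d^{1-2/q}\rceil$. Independently draw standard exponentials $Z_i$, signs $\sigma_i$, and uniform buckets $l(i)\in\{1,\dots,k\}$. Put $c_i=Z_i^{-1/q}$ and $\xi_l=\sum_{l(i)=l}\sigma_ic_ie_i$. For each $x$, the variable $\max_ic_i|x_i|$ has the law of $\|x\|_qc_1$. Also $M_q:=\mathbb Ec_1^2$ is finite, because $q>2$.

Let $I$ maximize $c_i|\Delta_i|$, and let $\xi=\xi_{l(I)}$. With probability at least $1-1/e$, we have $c_I|\Delta_I|\ge\gamma$. Given everything except $\sigma_I$, at least one of its two values makes $|\langle\xi,\Delta\rangle|\ge c_I|\Delta_I|$. So the first condition in (7) holds with $a=\gamma$ with probability at least $0.31$.

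For fixed $z$ with $\|z\|_q\le1$,
$$\mathbb E\langle\xi,z\rangle^2\le\mathbb E\max_ic_i^2z_i^2+\frac1k\sum_i\mathbb Ec_i^2z_i^2\le M_q\Big(1+\frac{d^{1-2/q}}k\Big)\le2M_q.$$
With $u=2$ and $V=20M_q$, the second condition therefore fails with probability at most $0.2$. ∎

#### B.3. Proof of Theorem 3

Define
$$\Phi(f)=\mathbb E_{\mu_+}\log(1+e^{-f})+\mathbb E_{\mu_-}\log(1+e^{f}),\qquad e_j(g)=\mathbb E_{\mu_+}\frac g{1+e^{f_j}}-\mathbb E_{\mu_-}\frac g{1+e^{-f_j}}.$$
Smoothness gives $\Phi(f_{j+1})\le\Phi(f_j)-e_j(g_j)/\sqrt J+1/(4J)$. Since $\Phi\ge0$ and $\Phi(0)=2\log2$,
$$\frac1J\sum_je_j(g_j)\le\frac2{\sqrt J}.\tag{8}$$

Fix a round and condition on the past. Let $m_\pm$ be the total masses of the measures $\mu_\pm/(1+e^{\pm f_j})$, and let $\nu_\pm$ be their normalizations. The pair $(\nu_+,\nu_-)$ is still $\gamma$-separated, so its means are at distance at least $\gamma$. Also,
$$1-\mathrm{AUC}(f_j)\le\mu_+(f_j\le0)+\mu_-(f_j\ge0)\le2(m_++m_-).$$

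Let $e_j^*=\max_{g\in\mathcal G}e_j(g)$. The constant features give $e_j^*\ge|m_+-m_-|$. When the detector succeeds, some $g\in\mathcal G$ has $\mathbb E_{\nu_+}g-\mathbb E_{\nu_-}g\ge h/\sqrt2$, and then
$$e_j(g)\ge\frac{(m_++m_-)h}{2\sqrt2}-|m_+-m_-|.$$
On this event, adding the two inequalities gives $e_j^*\ge(m_++m_-)h/6$. Since $e_j^*\ge0$ always,
$$\mathbb Ee_j^*\ge\frac h{120}\,\mathbb E\big(1-\mathrm{AUC}(f_j)\big).\tag{9}$$

The batches are fresh and $|\mathcal G|\le4k+2$. The sub-Gaussian maximal inequality and Lemma 4(b) give
$$\mathbb E\big(e_j^*-e_j(g_j)\big)\le C\left(\sqrt{\frac{\log(2k)}{b_+}}+\frac{\log(2k)}{\epsilon b_+}+\frac{\sqrt{k\log(2k)}}{b_-\sqrt\rho}\right).\tag{10}$$
Take $J=\lceil(480/(h\alpha))^2\rceil$. Under the stated sample sizes, the right sides of (8) and (10) are each at most $h\alpha/240$. Averaging (9) over $j$ proves the first claim.

A single curator omits the published values and applies the exponential mechanism to the difference of the two batch means. The score sensitivity is still at most $2/b_+$, and the last term of (10) disappears. ∎

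#### B.4. Proof of Lemma 3

Let $m=\lceil k/(nB^2)\rceil$ and $N=nm$. Then $NB^2\ge k$ and $N\le n+k$.

Given $t$, draw an $n\times m$ array $Y$ of independent $\mathcal N(t,I_k)$ vectors. Convert each entry into a record by thresholding its coordinates, as in the definition of $\mu_t$. For each of the $n$ dataset positions, choose one of its $m$ records uniformly and independently, and run the protocol. Let $Q_Y$ be the resulting transcript density. Then $\mathbb E[Q_Y\mid t]=F(t)^2$.

**Step 1: Resampling one entry.** Resample one entry of $Y$, and let $Q,Q'$ be the densities before and after. By tameness, all $N+1$ records lie in a ball of radius $1/8$, except with probability at most $(N+1)\zeta$. Suppose that they do.

Let $P,P'$ be the corresponding densities given that the changed entry is chosen. Then $Q-Q'=(P-P')/m$. Coupling the choices at the other positions and using privacy shows that each of
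$$(P-e^\epsilon P')_+,\qquad(P'-e^\epsilon P)_+,\qquad(P-e^\epsilon Q)_+$$
has integral at most $\delta$. Since $(e^\epsilon-1)e^\epsilon\le5\epsilon$, we obtain $|P-P'|\le5\epsilon Q+R$ for some $R\ge0$ with $\int R\le4\delta$. Therefore
$$(\sqrt Q-\sqrt{Q'})^2\le\min\Big\{|Q-Q'|,\frac{|Q-Q'|^2}Q\Big\}\le\frac{100\epsilon^2Q}{m^2}+\frac{2R}m.$$

Apply Lemma 5 to $\sqrt{Q_Y}$, conditionally on $t$. Because $H^2$ is convex in each argument, we may average over the independent copy inside $H^2$. This gives
$$\mathbb E\|\sqrt{Q_Y}-F(t)\|_2^2\le\eta_0:=N\Big(\frac{100\epsilon^2}{m^2}+\frac{8\delta}m+2(N+1)\zeta\Big).$$

**Step 2: Resampling the parameter.** Let $t'$ be a conditionally independent copy of $t$ given $Y$. Conditional expectation minimizes mean squared error, so
$$\mathbb E\|F(t)-F(t')\|_2^2=2\,\mathbb E\big\|F(t)-\mathbb E[F(t)\mid Y]\big\|_2^2\le2\eta_0.$$
The pairs $(t_j,t_j')$ are independent and jointly Gaussian, with correlation $\kappa=NB^2/(1+NB^2)$. Expand $F$ in the orthonormal Hermite basis of $\mathcal N(0,B^2I_k)$, with Hilbert-valued coefficients $F_\mathbf a$ indexed by multi-indices $\mathbf a$. Then
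$$\sum_\mathbf a(1-\kappa^{|\mathbf a|})\|F_\mathbf a\|_2^2\le\eta_0,\qquad\mathbb E\|F(t)-F(t^{(j)})\|_2^2=2\sum_{\mathbf a:\,a_j>0}\|F_\mathbf a\|_2^2.$$
At most $\min\{k,|\mathbf a|\}$ entries of $\mathbf a$ are positive. Moreover,
$$1-\kappa^{|\mathbf a|}\ge\frac12\min\Big\{1,\frac{|\mathbf a|}{2NB^2}\Big\}\ge\frac{\min\{k,|\mathbf a|\}}{4NB^2}.$$
The left side of (2) is therefore at most
$$\frac{8NB^2\eta_0}k=\frac{8B^2}k\Big(100n^2\epsilon^2+8n^2m\delta+2N^2(N+1)\zeta\Big).$$
Substituting $m\le1+k/(nB^2)$ and $N\le n+k$ gives (2). ∎
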